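\documentclass[english,preprint,aip,jcp]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{Interface-based stochastic estimation of the density matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Charges and forces in a system of independent fermions follow from the local
elements of the density matrix, which are hardest to compute for a cold metal.
With $N$ orbitals and Chebyshev order $M$, gradient-based probing reaches
stochastic error $\epsilon$ at cost $NM\epsilon^{-1}$ in two dimensions and
$NM\epsilon^{-6/5}$ in three. We give an estimator that divides the system into
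cells and places its random vectors only on the interfaces between them. Consider
any finite-range lattice Hamiltonian whose local density of states at the Fermi
level stays bounded down to energy resolution $\epsilon$. We prove that, at any
temperature, root-mean-square error $\epsilon$ (bias included) costs
$N\epsilon^{-2/3}$ exact arithmetic operations in two dimensions and
$N\epsilon^{-3/2}$ in three, up to logarithms and with no factor $M$. Fast matrix
multiplication lowers these costs to $N\epsilon^{-0.28}$ and $N\epsilon^{-1}$. We
also show that some Hamiltonians in this class require $M\gtrsim1/\epsilon$. The
bound $N\epsilon^{-1}$ is therefore the worst-case cost of a Chebyshev calculation
with a single random vector.
\end{abstract}

\maketitle

\section{Introduction}

Tight-binding and mean-field models describe electrons by a quadratic Hamiltonian
$\sum_{ij}c_i^\dagger H_{ij}c_j$ on $N$ localized orbitals. At temperature $T$ and
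chemical potential $\mu$, their one-body observables are contained in the density
matrix $f(H)$, where
\begin{equation}
f(x)=\frac{1}{e^{(x-\mu)/T}+1}.
\end{equation}
We set $k_B=1$, and $f(\mu)=1/2$ when $T=0$. A dynamical simulation needs charges
and forces at each time step, and these involve only the elements $f(H)_{ij}$
between nearby orbitals. We ask how much work per orbital is needed to obtain all
such elements to accuracy $\epsilon$.

For an insulator the answer is a power of $\ln(1/\epsilon)$, because $f(H)$ is
exponentially localized~\cite{Benzi13}. A metal at $T=0$ has no such localization.
Probing methods apply a matrix function to $S$ vectors, which are best chosen by
coloring the lattice~\cite{Bekas07,Tang12}. Wang, Chern, Batista, and
Barros~\cite{Wang18} showed that it pays to probe the free energy and then
differentiate. In dimension $d$, the stochastic error and cost of their
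gradient-based probing are
\begin{equation}
\Delta f\sim S^{-(d+2)/2d},\qquad \text{cost}=\OO(NMS),
\label{eq:wang}
\end{equation}
where $M$ is the order of the Chebyshev expansion~\cite{Weisse06}. They derived the
exponent for a translation-invariant model metal in $d\le3$ and checked it
numerically. Later work has supplied rigorous variance bounds for
probing~\cite{Frommer23}, self-consistent and nested probing
schemes~\cite{Jiang26,Hu26}, and variance reduction through energy
windows~\cite{Chen19} or multiple levels~\cite{Hallman21,Quan25}. To our knowledge,
none of these establishes a better exponent for cold metals.

The main deterministic alternative is pole expansion with selected
inversion~\cite{Lin09,Lin13}. It scales linearly for $d=1$. Etter's incomplete
version~\cite{Etter20}, with cutoff length $c$, costs $\OO(Nc)$ per pole for $d=2$
and $\OO(Nc^3)$ for $d=3$. Resolving energies of order $\epsilon$ calls for
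$c\sim1/\epsilon$. Moussa and Baczewski~\cite{Moussa19} tested simple hybrids of
localized and randomized methods and found no gain, but suggested that more
structured hybrids might succeed. We construct a hybrid with a provably smaller
cost exponent.

Our setting is as follows. The orbitals occupy a cube in $\mathbb{Z}^d$, with
$d\in\{1,2,3\}$ and between $1$ and $q$ orbitals per site. Distances $r_{ij}$ are
measured in the maximum norm, and a matrix element is \emph{local} if $r_{ij}\le1$.
We assume that $H$ is Hermitian, that only its local elements are nonzero, and that
$\|H\|\le1$ and $|\mu|\le1$. Any fixed range of hopping reduces to this case by
merging sites, and periodic boundaries are removed by folding each axis in half.
Both operations only enlarge $q$. Translation invariance is not assumed.

Cost means the number of exact arithmetic operations, counting comparisons, square
roots, and random bits. Scalar quadrature nodes and weights, which do not depend on
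$H$, are precomputed. Let $\omega\in(2,3]$ be any number such that $n\times n$
matrices can be multiplied in $\OO(n^\omega)$ operations. Ordinary multiplication
has $\omega=3$, and $\omega=2.38$ is available~\cite{Coppersmith90}. Constants $C$
and $\OO(\cdot)$ depend only on $d$, $q$, and the multiplication algorithm.

For $\eta=\operatorname{Im}z>0$, define the Green's function and spectral function
\begin{equation}
G(z)=(H-z)^{-1},\qquad A(z)=\frac{G-G^\dagger}{2\ii}=\eta\,GG^\dagger .
\end{equation}
The local density of states at the Fermi level, at resolution $t$, and its integral
over scales are
\begin{equation}
\rho_i(t)=\frac1\pi A(\mu+\ii t)_{ii},\qquad
\sigma_i=\int_\epsilon^\infty\rho_i(t)\,\frac{\dd t}{t}.
\end{equation}
Throughout, $0<\epsilon\le1/e$ and $\lambda=\ln(1/\epsilon)$. Brackets
$\langle\cdot\rangle$ denote an average over the random numbers of the algorithm.

\begin{theorem}\label{thm:main}
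In the setting above, for every $T\ge0$, a randomized algorithm estimates all local
elements of $f(H)$ with
\begin{equation}
\big\langle|\hat f_{ij}-f(H)_{ij}|^2\big\rangle^{1/2}
\le C\epsilon\sqrt{\sigma_i\sigma_j}
\label{eq:mainerr}
\end{equation}
at total cost $\OO(N\epsilon^{-\alpha}\lambda^5)$, where
\begin{equation}
\alpha=\begin{cases}
0 & d=1,\\
\max\left\{\frac{\omega-2}{\omega-1},\,\frac23(\omega-2)\right\} & d=2,\\
\max\left\{1,\,\omega-\frac32\right\} & d=3.
\end{cases}
\label{eq:alpha}
\end{equation}
In particular, if $\rho_i(t)\le\bar\rho$ for all $i$ and all $t\ge\epsilon$, the
error is at most $C\epsilon(\bar\rho\lambda+1)$.
\end{theorem}

\begin{table}
\caption{Exponent $a$ in the cost $N\epsilon^{-a}$ of accuracy $\epsilon$, for a
zero-temperature metal with bounded local density of states. Logarithms are
omitted. The first two rows follow from Eq.~(\ref{eq:wang}).
Section~\ref{sec:compare} shows that $M$ and $c$ must be of order $1/\epsilon$ in
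the worst case. The fourth row is the deterministic special case $\kappa=\epsilon$
of our algorithm.\label{tab}}
\begin{ruledtabular}
\begin{tabular}{lccc}
Method & $d=1$ & $d=2$ & $d=3$\\ \hline
Gradient-based probing~\cite{Wang18}, $M\sim1/\epsilon$ & $5/3$ & $2$ & $11/5$\\
\quad the same, with $M$ not counted & $2/3$ & $1$ & $6/5$\\
Selected inversion~\cite{Etter20}, $c\sim1/\epsilon$ & $0$ & $1$ & $3$\\
Selected inversion on overlapping cells, $\omega=2.38$ & $0$ & $0.38$ & $1.76$\\ \hline
Theorem~\ref{thm:main}, $\omega=3$ & $0$ & $2/3$ & $3/2$\\
Theorem~\ref{thm:main}, $\omega=2.38$ & $0$ & $0.28$ & $1$\\
\end{tabular}
\end{ruledtabular}
\end{table}

The new cases are $d=2$ and $d=3$, and Table~\ref{tab} compares them with earlier
methods. For $d=2$, and for $d=3$ with $\omega<2.7$, our entire cost per orbital
grows more slowly than the factor $S$ alone in Eq.~(\ref{eq:wang}). For $d=3$ with
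ordinary multiplication, it grows more slowly than $MS$ once $M$ grows faster than
$\epsilon^{-3/10}$, logarithms aside. A recent preprint~\cite{OpenAI26} allows any
$\omega>9/4$, which would bring the two-dimensional exponent arbitrarily close to
$1/5$. We do not rely on it.

The mechanism is simple to describe. The part of $f$ at energy resolution $t$
contributes $\OO(t)$ to a local element, so it needs only $S\sim(t/\epsilon)^2$
random vectors. Coarse resolutions, which would need the most vectors, are short
ranged and are computed deterministically. For fine resolutions we eliminate the
interiors of large cells, and propagate all $S$ vectors together from interface to
interface by dense matrix products. In three dimensions this propagation costs
about $S^{\omega-2}/t$ per orbital, compared with $S/t$ for a Chebyshev recursion.
If $\omega\le5/2$, then $(t/\epsilon)^{2\omega-4}/t\le1/\epsilon$ at every
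resolution $t\ge\epsilon$.

\section{Spectral function estimation}

We first estimate the local elements of $A(z)$ for a single $z$.
Section~\ref{sec:density} assembles the density matrix from these estimates.

\subsection{Uncorrelated probing}

Let $R$ have $S$ columns and entries $\zeta_{as}/\sqrt S$, with $\zeta_{as}$
independent and uniform on $\{\pm1,\pm\ii\}$. Then $\langle RR^\dagger\rangle=I$.
The random variables $\zeta_{as}\zeta_{bs}^*$ with $a\ne b$ have mean zero and are
orthonormal. Hence, for any fixed matrix $Y$,
\begin{equation}
\var\big[(YRR^\dagger Y^\dagger)_{ij}\big]
=\frac1S\sum_{a\ne b}|Y_{ia}|^2|Y_{jb}|^2
\le\frac1S(YY^\dagger)_{ii}(YY^\dagger)_{jj}.
\label{eq:var}
\end{equation}
The choice $Y=\sqrt\eta\,G$ estimates $A_{ij}$ with variance at most
$A_{ii}A_{jj}/S$. Placing $RR^\dagger$ between two matrix functions is the device
of stochastic density functional theory~\cite{Baer13,Chen19}, and it also arises in
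the gradient of Ref.~\onlinecite{Wang18}. We will keep this variance bound and
reduce the cost of attaining it.

\subsection{Spatial decay and selected inversion}

Fix a crossover energy $\kappa\in[\epsilon,1]$, and divide the lattice into cubic
\emph{cells} of side
\begin{equation}
L=\lceil60\lambda/\kappa\rceil .
\end{equation}
The last cell along each axis may be shorter. We assume for now that the system has
side at least $L$, so there are $\OO(N/L^d)$ cells. The \emph{interface} $\Gamma$
consists of the orbitals in the outermost layer of each cell. Let $J$ be the
$N\times|\Gamma|$ matrix that extends a vector on $\Gamma$ by zeros.

For a cell $B$, let $1_B$ project onto its orbitals, and let $B^+$ be the union of
$B$ and the at most $3^d-1$ cells that touch it. Let $H_{B^+}$ be the restriction
of $H$ to $B^+$. We approximate the Green's function by
\begin{equation}
\tilde G(z)=\sum_B(H_{B^+}-z)^{-1}1_B ,
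\end{equation}
where each inverse acts on $B^+$ and is extended by zeros.

\begin{lemma}\label{lem:decay}
If $\eta\ge\kappa$, then $\|G(z)-\tilde G(z)\|\le14\,\epsilon^{10}/\eta$.
\end{lemma}

Calculations inside $B^+$ use nested dissection~\cite{George73,Lipton79} and
selected inversion~\cite{Erisman75}, in the following form. Set
\begin{equation}
\gamma=\max\{0,(d-1)\omega-d\}.
\end{equation}

\begin{lemma}\label{lem:nd}
Let $G_a=(H_a-z_a)^{-1}$ for $a=1,\dots,p$, with $p\le4$. Here each $z_a$ is
nonreal, and each $H_a$ is a Hermitian matrix on $B^+$ with only local elements.
Restrict $J$ to $B^+$. Each of the following costs $\OO(L^{d+\gamma})$:
\begin{enumerate}
\item[(a)] the matrix $J^\dagger G_1\cdots G_pJ$;
\item[(b)] the local elements of $G_1\cdots G_p$;
\item[(c)] the local elements of $G_1\cdots G_aJZJ^\dagger G_{a+1}\cdots G_p$, for
$1\le a<p$ and any given matrix $Z$ on $\Gamma\cap B^+$.
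\end{enumerate}
\end{lemma}

Both lemmas are variants of standard facts, and Appendix~\ref{app:nd} proves them.
For $\eta\ge\kappa$ we use the deterministic estimate
\begin{equation}
\hat A(z)=\frac{\tilde G(z)-\tilde G(z)^\dagger}{2\ii}.
\label{eq:Adet}
\end{equation}
Its error is at most $14\epsilon^{10}/\eta$ in norm, and its local elements cost
$\OO(NL^\gamma)$.

\subsection{Interface probing}

Now let $\epsilon\le\eta<\kappa$, so that $G(z)$ may extend over many cells. Cut
all bonds between cells:
\begin{equation}
H^{\rm c}=\sum_B1_BH1_B,\qquad H=H^{\rm c}+JVJ^\dagger,\qquad
D=(H^{\rm c}-z)^{-1}.
\end{equation}
The matrix $V$ is sparse, with $\|V\|\le2$. The matrix $D$ is normal and block
diagonal over cells. The Dyson equations read
\begin{equation}
G=D-GJVJ^\dagger D=D-DJVJ^\dagger G.
\label{eq:dyson}
\end{equation}
Take the Cholesky factorization
\begin{equation}
W=J^\dagger D^\dagger DJ=J^\dagger DD^\dagger J=U^\dagger U .
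\end{equation}
The factor $U$ is invertible and block diagonal, and $\|U\|\le1/\eta$. The matrices
\begin{equation}
Q_+=DJU^{-1},\qquad Q_-=D^\dagger JU^{-1}
\end{equation}
have orthonormal columns.

Since $J^\dagger D=U^\dagger Q_-^\dagger$, the first Dyson equation gives
$G(I-Q_-Q_-^\dagger)=D(I-Q_-Q_-^\dagger)$. In words, a source orthogonal to the
columns of $Q_-$ does not feel the bonds that were cut. We obtain the exact
splitting
\begin{align}
GG^\dagger&=D(I-Q_-Q_-^\dagger)D^\dagger+YY^\dagger,\label{eq:split}\\
Y&=GQ_-=DQ_--GJVU^\dagger .\label{eq:Y}
\end{align}
The first term of Eq.~(\ref{eq:split}) is block diagonal and can be computed
exactly. Only the second needs sampling, and its random vectors live on $\Gamma$.
Exact treatment of interiors has been used to reduce noise in lattice gauge
theory~\cite{Burch06} and in spatial statistics~\cite{Siden17}. Here its purpose is
to shorten the vectors.

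It remains to apply $GJ$. By the second Dyson equation, the columns of $GJ$ lie in
the range of $Q_+$. Thus
\begin{equation}
GJ=Q_+X,\qquad X=Q_+^\dagger GJ .
\end{equation}
Let $z_0=\operatorname{Re}z+\ii\kappa$ and $G_0=G(z_0)$. Multiply the identity
$G=G_0+(z-z_0)G_0G$ by $Q_+^\dagger$ on the left and by $J$ on the right. This
gives an equation on the interface alone,
\begin{equation}
X=X_0+KX,\qquad X_0=Q_+^\dagger G_0J,\qquad K=(z-z_0)Q_+^\dagger G_0Q_+ .
\label{eq:fixed}
\end{equation}
Because $Q_+$ has orthonormal columns and $\|G_0\|\le1/\kappa$,
\begin{equation}
\|K\|\le1-\eta/\kappa ,
\label{eq:contract}
\end{equation}
whatever resonances the cells may have. Iterating with a more strongly damped
Green's function is the idea of shifted-Laplacian
preconditioning~\cite{Erlangga04,Graham15}. Partial elimination followed by
iteration appears in Ref.~\onlinecite{Kyng18}, and block iteration is combined with
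fast matrix multiplication in Ref.~\onlinecite{Peng20}.

Let $\tilde X_0$ and $\tilde K$ be obtained by replacing $G_0$ with
$\tilde G(z_0)$. They couple only cells that touch. Define
\begin{equation}
m=\lceil16\lambda\kappa/\eta\rceil,\qquad
\tilde X=\sum_{p=0}^{m-1}\tilde K^p\tilde X_0,\qquad
\tilde Y=DQ_--Q_+\tilde XVU^\dagger .
\end{equation}
With a random matrix $R$ of size $|\Gamma|\times S$, the interface probing estimate
is
\begin{equation}
\hat A(z)=\eta\left[D(I-Q_-Q_-^\dagger)D^\dagger
+\tilde YRR^\dagger\tilde Y^\dagger\right].
\label{eq:Ahat}
\end{equation}

\subsection{Accuracy and cost}

\begin{proposition}\label{prop:probe}
Let $d\in\{2,3\}$, $\epsilon\le\eta<\kappa$, $|\operatorname{Re}z|\le2$, and
$1\le S\le L^{d-1}$. The estimate~(\ref{eq:Ahat}) satisfies
\begin{equation}
\|\langle\hat A\rangle-A\|\le C\epsilon^6,\qquad
\var[\hat A_{ij}]\le C\,\frac{A_{ii}A_{jj}}{S}.
\end{equation}
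Its local elements can be computed at cost
\begin{equation}
\OO\!\left(N\Big[L^\gamma+\frac{\lambda\kappa}{\eta}\,L^{d-2}S^{\omega-2}\Big]\right).
\label{eq:probecost}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:probe}. The first term of the cost pays for
elimination inside the cells, and the second for the $m$ iterations. The
$N\times S$ matrix $\tilde YR$ is never formed, since merely writing it down could
exceed this cost.

\section{Density matrix estimation}\label{sec:density}

\subsection{Multilevel probing}

We expand the Fermi function in Lorentzians whose widths equal their distances from
the Fermi level. For integers $0\le k\le3\lambda^2$, let
\begin{equation}
h=1/\lambda,\qquad t_k=\epsilon e^{kh},\qquad z_k^\pm=\mu\pm t_k+\ii t_k .
\end{equation}

\begin{lemma}\label{lem:fermi}
For every $T\ge0$ there are real weights $w_k$, with $|w_k|\le C$, such that the
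rational function defined by
\begin{equation}
f_\epsilon(H)=\frac I2-\frac h2\sum_kw_kt_k\left[A(z_k^+)-A(z_k^-)\right]
\label{eq:feps}
\end{equation}
satisfies
\begin{equation}
|f(\mu+x)-f_\epsilon(\mu+x)|\le\frac{C\epsilon^2}{x^2+\epsilon^2}
\qquad(|x|\le2).
\label{eq:ferr}
\end{equation}
\end{lemma}

Appendix~\ref{app:fermi} gives the weights and the proof. As in
Ref.~\onlinecite{Lin09}, the expansion comes from a contour integral. We arrange it
so that only $A$ appears, because Eq.~(\ref{eq:var}) gives no comparable bound for
the Hermitian part of $G$.

Our estimate $\hat f$ is Eq.~(\ref{eq:feps}) with each $A$ replaced by $\hat A$. If
$t_k\ge\kappa$ we use Eq.~(\ref{eq:Adet}). If $t_k<\kappa$ we use
Eq.~(\ref{eq:Ahat}) with
\begin{equation}
S_k=\lceil(t_k/\epsilon)^2\rceil
\end{equation}
random vectors. Giving the fewest samples to the finest level is the principle of
multilevel Monte Carlo~\cite{Giles08,Hallman21,Quan25}.

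We require
\begin{equation}
\epsilon\le\kappa\le\epsilon^{2/(d+1)} .
\label{eq:kappa}
\end{equation}
For $d=1$ this forces $\kappa=\epsilon$, and nothing is sampled. For $d\ge2$ it
gives $S_k\le2(\kappa/\epsilon)^2\le2\kappa^{1-d}\le L^{d-1}$ at every sampled
level, so Proposition~\ref{prop:probe} applies.

If the side of the system is less than $L$, we treat the system as one cell. Then
$\tilde G=G$, and Lemma~\ref{lem:nd}(b), with $L$ replaced by that side, gives the
local elements of each $A(z_k^\pm)$ exactly at cost $\OO(NL^\gamma)$. The bounds
below therefore cover this case too.

\subsection{Error analysis}

We now prove Eq.~(\ref{eq:mainerr}). The function $t\rho_i(t)$ is nondecreasing, so
\begin{equation}
b\,\rho_i(t)\le e\int_t^{e^bt}\rho_i(s)\,\frac{\dd s}{s}\qquad(0<b\le1).
\end{equation}
Taking $b=1$ and $b=h$, we find
\begin{equation}
\rho_i(\epsilon)\le e\sigma_i,\qquad h\sum_k\rho_i(t_k)\le e\sigma_i .
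\label{eq:sigma}
\end{equation}
Also, $\|H-\mu\|\le2$ gives $\rho_i(t)\ge t/[\pi(4+t^2)]$, and hence
$\sigma_i\ge1/6$. The error has three parts.

The first is the truncation $f-f_\epsilon$. Expand in eigenvectors of $H$, and use
Eq.~(\ref{eq:ferr}) and the Cauchy--Schwarz inequality. The result is
\begin{equation}
|f(H)_{ij}-f_\epsilon(H)_{ij}|
\le C\epsilon\sqrt{\rho_i(\epsilon)\rho_j(\epsilon)}
\le C\epsilon\sqrt{\sigma_i\sigma_j}.
\end{equation}

The second is the bias of the estimates $\hat A$. By Lemma~\ref{lem:decay} and
Proposition~\ref{prop:probe},
\begin{equation}
\|\langle\hat f\rangle-f_\epsilon(H)\|
\le Ch\sum_{t_k\ge\kappa}\epsilon^{10}+Ch\sum_{t_k<\kappa}t_k\epsilon^6
\le C\epsilon^6 .
\end{equation}
This is at most $C\epsilon\sqrt{\sigma_i\sigma_j}$, because $\sigma_i\ge1/6$.

The third is the noise. The inequality $(x\mp t)^2+t^2\ge(x^2+t^2)/3$ implies
$A(z_k^\pm)_{ii}\le3\pi\rho_i(t_k)$. Standard deviations are subadditive, and
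$t_k/\sqrt{S_k}\le\epsilon$. Therefore
\begin{equation}
\var[\hat f_{ij}]^{1/2}
\le Ch\sum_{t_k<\kappa}\frac{t_k}{\sqrt{S_k}}\sqrt{\rho_i(t_k)\rho_j(t_k)}
\le C\epsilon\sqrt{\sigma_i\sigma_j},
\end{equation}
by Cauchy--Schwarz and Eq.~(\ref{eq:sigma}).

Adding the three parts proves Eq.~(\ref{eq:mainerr}). Since
$\rho_i(t)\le1/(\pi t)$, the hypothesis $\rho_i\le\bar\rho$ gives
$\sigma_i\le\bar\rho\lambda+1/\pi$. This proves the last sentence of
Theorem~\ref{thm:main}.

That hypothesis can be weakened, because
$\sqrt{\sigma_i\sigma_j}\le(\sigma_i+\sigma_j)/2$ and $\sigma_i$ is linear in
$\rho_i$. We note three consequences for the root-mean-square error.
\begin{enumerate}
\item Its average over all local elements is at most $C\epsilon(\bar\rho\lambda+1)$
if just the total density of states obeys $N^{-1}\sum_i\rho_i(t)\le\bar\rho$ for
$t\ge\epsilon$.
\item Its disorder average obeys the same bound if each on-site energy $H_{ii}$,
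given the other elements, has probability density at most $\bar\rho$. Indeed,
$G_{ii}=1/(H_{ii}-a)$, where $\operatorname{Im}a>0$ and $a$ does not involve
$H_{ii}$. Thus $\rho_i(t)$ is a normalized Lorentzian in $H_{ii}$, and its average
is at most $\bar\rho$. This is Wegner's bound~\cite{Wegner81}.
\item Its average over $\mu\in[-1,1]$ is at most $C\epsilon\lambda$ for every $H$
in our setting, since $\int_{-1}^1\rho_i(t)\,\dd\mu\le\min\{1,2/(\pi t)\}$.
\end{enumerate}

\subsection{Computational cost}

There are $\OO(\lambda^2)$ points $z_k^\pm$. Since $\gamma\le3$, each deterministic
one costs $\OO(N\lambda^3\kappa^{-\gamma})$. This settles $d=1$, where $\gamma=0$.

Let $d\ge2$. By Eq.~(\ref{eq:probecost}), a sampled point of width
$t\in[\epsilon,\kappa)$ costs
\begin{equation}
\OO\!\left(N\lambda^3\left[\kappa^{-\gamma}
+\kappa^{3-d}\,t^{-1}(t/\epsilon)^{2\omega-4}\right]\right).
\end{equation}
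The second term is a power of $t$, so it is largest at an endpoint. At $t=\epsilon$
it equals $\kappa^{3-d}/\epsilon$. At $t=\kappa$, Eq.~(\ref{eq:kappa}) bounds it by
$\kappa^{2-d-(d-1)(\omega-2)}=\kappa^{-\gamma}$. The total cost is thus
\begin{equation}
\OO\!\left(N\lambda^5\left[\kappa^{-\gamma}+\kappa^{3-d}/\epsilon\right]\right).
\end{equation}

For $d=3$ we have $\gamma=2\omega-3$. We take $\kappa=\epsilon^{1/2}$, and the
bracket becomes $\epsilon^{-(\omega-3/2)}+\epsilon^{-1}$.

For $d=2$ we have $\gamma=\omega-2$. We take $\kappa=\epsilon^b$ with
$b=\max\{2/3,1/(\omega-1)\}$, which satisfies Eq.~(\ref{eq:kappa}). Since
$1-b\le b(\omega-2)$, the bracket is at most $2\epsilon^{-b(\omega-2)}$.

These are the exponents in Eq.~(\ref{eq:alpha}), and Theorem~\ref{thm:main} is
proved.

\subsection{Comparison with polynomial and local methods}\label{sec:compare}

The choice $\kappa=\epsilon$ removes all sampling and gives the cost exponent
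$\gamma$. For $d=2,3$ we have $\alpha<\gamma$ at every $\omega\in(2,3]$. Sampling
therefore improves on this deterministic method whichever multiplication algorithm
is used.

In a nearly perfect crystal, a modest Chebyshev order or cutoff length may suffice.
For example, Ref.~\onlinecite{Moussa19} estimates $c\sim\epsilon^{-2/(d+1)}$ from a
homogeneous model. A bounded density of states alone does not permit such savings.

\begin{proposition}\label{prop:lower}
Let $\ell\ge3$ be odd, $q=2$, and $\mu=T=0$. There are arbitrarily large systems,
with $\rho_i(t)\le2$ for all $i$ and $t>0$, for which each of the following differs
from $f(H)_{ii}$ by at least $1/(2\ell)$ on at least half of the orbitals:
\begin{enumerate}
\item[(a)] $p(H)_{ii}$, for any polynomial $p$ of degree less than $\ell$;
\item[(b)] $\phi(H_{(i)})_{ii}$, for any function $\phi$, where $H_{(i)}$ is the
restriction of $H$ to the orbitals within distance $c<(\ell-1)/4$ of $i$.
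\end{enumerate}
\end{proposition}

The example is given in Appendix~\ref{app:lower}. In a Chebyshev implementation of
direct or gradient-based probing, the mean of the estimate is a polynomial in $H$
of degree less than $M$. To guarantee error $\epsilon$ on this class one therefore
needs $M\gtrsim1/\epsilon$, for any coloring and any number of vectors. A single
Chebyshev recursion then already costs of order $N/\epsilon$. Up to logarithms,
Theorem~\ref{thm:main} matches that cost for $d=3$ and $\omega\le5/2$. It is below
that cost for $d=2$ and every $\omega$.

\section{Conclusions}

We have shown how to estimate the local density matrix of a finite-range lattice
Hamiltonian with random vectors that live only on cell interfaces. Suppose that the
local density of states is bounded down to the target resolution, and let
$\mathcal W$ be the total work per orbital. Up to logarithms, ordinary matrix
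multiplication gives error $\mathcal W^{-3/2}$ in two dimensions and
$\mathcal W^{-2/3}$ in three. Fast multiplication gives $\mathcal W^{-3.6}$ and
$\mathcal W^{-1}$. The corresponding stochastic errors of gradient-based probing
are $(\mathcal W/M)^{-1}$ and $(\mathcal W/M)^{-5/6}$. Our bounds include the bias,
hold uniformly in temperature, and allow disorder.

These are asymptotic results in exact arithmetic. We have not implemented the
method, optimized its constants, or analyzed rounding errors, and known algorithms
with $\omega\le5/2$ are impractical at present matrix sizes. Gradient-based probing
also keeps two advantages. It needs only sparse matrix-vector products, whereas we
store dense interface blocks. Its forces are conservative for fixed random vectors,
whereas ours need not be. Finally, Proposition~\ref{prop:lower} restricts only
polynomial and truncated approximations. We do not know whether some other method
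can beat $N/\epsilon$ in three dimensions.

\appendix

\section{Expansion of the Fermi function}\label{app:fermi}

We prove Lemma~\ref{lem:fermi}.

\subsection{Integral representation}

Write $f(\mu+x)=\frac12-\frac12F(x)$, with $F(x)=\tanh(x/2T)$. For $T=0$, $F$ is
the sign function, which we continue as the constant $1$ to the right half plane.
In the sector $|\arg\xi|\le3\pi/8$, the function $\tanh\xi$ has no poles and tends
to $1$ at infinity. Hence $F$ is bounded there, uniformly in $T$.

For $x>0$, integrate counterclockwise around the sector $|\arg\xi|<\pi/4$:
\begin{equation}
F(x)=\frac1{2\pi\ii}\oint F(\xi)\,\frac{4x\xi^2}{\xi^4-x^4}\,\dd\xi .
\end{equation}
The only enclosed pole is $\xi=x$, and the integrand is $\OO(|\xi|^{-2})$ at
infinity. On the rays $\xi=(1\pm\ii)t$ we have $\xi^2=\pm2\ii t^2$ and
$\xi^4=-4t^4$. Therefore
\begin{align}
F(x)&=\int_0^\infty w(t)\,\frac{4xt^2}{x^4+4t^4}\,\dd t,\label{eq:Fint}\\
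w(t)&=\frac1\pi\left[(1+\ii)F\big((1+\ii)t\big)+(1-\ii)F\big((1-\ii)t\big)\right].
\end{align}
Both sides of Eq.~(\ref{eq:Fint}) are odd, so it holds for all real $x$. The
function $w$ is real for $t>0$. It is analytic for $|\arg t|<\pi/8$, and bounded
there uniformly in $T$. The kernel is a difference of Lorentzians,
\begin{equation}
\frac{4xt^2}{x^4+4t^4}=\frac{t}{(x-t)^2+t^2}-\frac{t}{(x+t)^2+t^2}.
\end{equation}
With $w_k=w(t_k)$, Eq.~(\ref{eq:feps}) is thus a truncated trapezoidal rule for
Eq.~(\ref{eq:Fint}) in the variable $s=\ln t$.

\subsection{Quadrature error}

At $x=0$ the rule is exact. For $x\ne0$ the integrand is
\begin{equation}
\psi(s)=w(e^s)\,\frac{4xe^{3s}}{x^4+4e^{4s}} .
\end{equation}
In the strip $|\operatorname{Im}s|<\pi/8$ we have $\operatorname{Re}e^{4s}>0$, and
so $|x^4+4e^{4s}|\ge(x^4+4|e^{4s}|)/\sqrt2$. Thus $\psi$ is analytic there, and
\begin{equation}
|\psi(s)|\le C\min\{u^3,u^{-1}\},\qquad u=|e^s/x| .
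\label{eq:psi}
\end{equation}

We use Theorem~5.1 of Ref.~\onlinecite{Trefethen14}. Suppose a function is analytic
for $|\operatorname{Im}s|<a$, tends to zero uniformly at infinity in that strip,
and has absolute integral at most $I_0$ on each horizontal line. The theorem states
that the infinite trapezoidal rule with step $h$ then has error at most
$2I_0/(e^{2\pi a/h}-1)$. Here $a=\pi/8$, $h=1/\lambda$, and $I_0\le C$ by
Eq.~(\ref{eq:psi}). Since $\pi^2/4>2$, the error is at most $C\epsilon^2$.

By Eq.~(\ref{eq:psi}), the omitted terms are bounded by geometric series. Those
with $k>3\lambda^2$ have $t_k>\epsilon^{-2}$ and contribute at most
$C|x|\epsilon^2$. Those with $k<0$ contribute at most
$C\min\{1,\epsilon^3/|x|^3\}$. For $|x|\le2$, each of the three errors is at most
$C\epsilon^2/(x^2+\epsilon^2)$. \qed

\section{Green's functions on overlapping cells}\label{app:nd}

\subsection{Spatial truncation}

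We prove Lemma~\ref{lem:decay}. Each orbital lies in at most $3^d$ sets $B^+$. If
matrices $E_B$ have norm at most $1$ and range in $B^+$, Cauchy--Schwarz therefore
gives $\|\sum_BE_B1_B\|\le3^{d/2}<6$. Consequently
\begin{equation}
\Delta(s)=e^{-\ii Hs}-\sum_Be^{-\ii H_{B^+}s}1_B
\qquad\text{and}\qquad
\Delta_p=H^p-\sum_BH_{B^+}^p1_B
\end{equation}
have norm at most $7$. The set $B^+$ contains all orbitals within distance $L$ of
$B$, so $\Delta_p=0$ for $p\le L$. For $0\le s\le L/6$ it follows that
\begin{equation}
\|\Delta(s)\|\le7\sum_{p>L}\frac{s^p}{p!}\le7e^{es-L}\le7e^{-L/2}.
\end{equation}
Since $G-\tilde G=\ii\int_0^\infty e^{\ii zs}\Delta(s)\,\dd s$, we obtain
\begin{equation}
\|G-\tilde G\|\le\frac7\eta\left(e^{-L/2}+e^{-\eta L/6}\right).
\end{equation}
Both $L$ and $\eta L$ are at least $60\lambda$, which gives the claim. \qed

\subsection{Nested dissection}

We prove Lemma~\ref{lem:nd}. Let $\mathcal M$ be the $p\times p$ block upper
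bidiagonal matrix with diagonal blocks $H_a-z_a$ and superdiagonal blocks $-I$.
Then
\begin{equation}
(\mathcal M^{-1})_{ab}=G_a\cdots G_b\qquad(a\le b).
\end{equation}
We regard $\mathcal M$ as a lattice matrix with at most $pq$ orbitals per site and
only local elements. Its restriction $\mathcal M_{\mathcal B}$ to any set
$\mathcal B$ of sites is block triangular with invertible diagonal blocks, and is
therefore invertible.

Let $J$ act on all $p$ copies. It suffices to compute $J^\dagger\mathcal M^{-1}J$
and the local elements of
\begin{equation}
\theta\mathcal M^{-1}+\mathcal M^{-1}J\mathcal ZJ^\dagger\mathcal M^{-1}
\label{eq:task}
\end{equation}
for a given number $\theta$ and matrix $\mathcal Z$. Each of (a)--(c) is read from
the $(1,p)$ block. For (b), take $\theta=1$ and $\mathcal Z=0$. For (c), take
$\theta=0$ and let $\mathcal Z$ have $Z$ as its $(a,a+1)$ block and zeros
elsewhere.

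Build a tree of boxes. The root is $B^+$, and its children are its cells. Every
other box is split by halving all sides longer than one site, until single sites
remain. Write $\partial\mathcal B$ for the outermost layer of a box. For a box with
children $\mathcal B_1,\mathcal B_2,\dots$, let
$\Sigma=\bigcup_n\partial\mathcal B_n$, with inclusion matrix $J_\Sigma$. Then
$\partial\mathcal B\subset\Sigma$, and any local element that joins different
children has both indices in $\Sigma$. At the root, $J_\Sigma=J$.

Let $\mathcal D=\bigoplus_n\mathcal M_{\mathcal B_n}^{-1}$, so that
$\mathcal M_{\mathcal B}=\mathcal D^{-1}+J_\Sigma\mathcal VJ_\Sigma^\dagger$, where
$\mathcal V$ holds the couplings between children. Define
\begin{equation}
\Phi=J_\Sigma^\dagger\mathcal DJ_\Sigma,\qquad
\mathcal T=\mathcal V(I+\Phi\mathcal V)^{-1}.
\end{equation}
The inverse exists, because
$\det(I+\Phi\mathcal V)=\det(\mathcal D\mathcal M_{\mathcal B})\ne0$. The Woodbury
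identity gives
\begin{equation}
\mathcal M_{\mathcal B}^{-1}
=\mathcal D-\mathcal DJ_\Sigma\mathcal TJ_\Sigma^\dagger\mathcal D .
\label{eq:woodbury}
\end{equation}

\emph{Upward pass.} At each box we compute the block of
$\mathcal M_{\mathcal B}^{-1}$ on $\partial\mathcal B$. At a leaf this is
immediate. Otherwise, the blocks of the children form $\Phi$, and
Eq.~(\ref{eq:woodbury}) gives
$J_\Sigma^\dagger\mathcal M_{\mathcal B}^{-1}J_\Sigma=\Phi-\Phi\mathcal T\Phi$.
This contains the required block, and at the root it equals
$J^\dagger\mathcal M^{-1}J$.

\emph{Downward pass.} Equation~(\ref{eq:woodbury}) implies
\begin{gather}
\theta\mathcal M_{\mathcal B}^{-1}
+\mathcal M_{\mathcal B}^{-1}J_\Sigma\mathcal ZJ_\Sigma^\dagger\mathcal M_{\mathcal B}^{-1}
=\theta\mathcal D+\mathcal DJ_\Sigma\mathcal Z'J_\Sigma^\dagger\mathcal D,\\
\mathcal Z'=(I-\mathcal T\Phi)\mathcal Z(I-\Phi\mathcal T)-\theta\mathcal T .
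\end{gather}
Local elements that join different children are entries of
$\theta\Phi+\Phi\mathcal Z'\Phi$. The block inside a child $\mathcal B_n$ again has
the form~(\ref{eq:task}). Its matrix $\mathcal Z$ is the block of $\mathcal Z'$ on
$\partial\mathcal B_n$, padded with zeros. We recurse, and evaluate the leaves
directly.

\emph{Cost.} Each box needs a bounded number of products and inversions of matrices
indexed by $\Sigma$. A nonsingular $n\times n$ matrix can be inverted in
$\OO(n^\omega)$ operations~\cite{Bunch74}. At depth $k$ below the cells there are
$\OO(2^{kd})$ boxes, each with $|\Sigma|=\OO((L/2^k)^{d-1})$. The total, including
the root, is of order
\begin{equation}
\sum_{k=0}^{\lceil\log_2L\rceil}2^{kd}(L/2^k)^{(d-1)\omega}=\OO(L^{d+\gamma}).
\end{equation}
Indeed, the geometric sum is dominated by its last term for $d=1$, and by its first
term for $d\ge2$ because $\omega>2$. \qed

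\section{Analysis of interface probing}\label{app:probe}

We prove Proposition~\ref{prop:probe}.

\subsection{Bias and variance}

By Lemma~\ref{lem:decay}, $\|G_0-\tilde G(z_0)\|\le\delta$ with
$\delta=14\epsilon^9$. Hence $\|X_0-\tilde X_0\|\le\delta$ and
$\|K-\tilde K\|\le\delta$. Since $\delta\le\epsilon/2\le\eta/(2\kappa)$,
Eq.~(\ref{eq:contract}) gives
\begin{equation}
\|\tilde K\|\le1-\eta/(2\kappa).
\end{equation}
Write Eq.~(\ref{eq:fixed}) as $X=\tilde X_0+\tilde KX+E$. From $\|X\|\le1/\eta$ we
get $\|E\|\le2\delta/\eta$. Iterating $m$ times yields
$X-\tilde X=\sum_{p<m}\tilde K^pE+\tilde K^mX$, and so
\begin{equation}
\|X-\tilde X\|\le\frac{2\kappa}{\eta}\,\frac{2\delta}{\eta}
+\frac1\eta e^{-m\eta/2\kappa}\le57\epsilon^7 .
\end{equation}
Since $\|VU^\dagger\|\le2/\eta$, it follows that
$\|Y-\tilde Y\|\le114\epsilon^6$.

By Eq.~(\ref{eq:split}),
$\langle\hat A\rangle-A=\eta(\tilde Y\tilde Y^\dagger-YY^\dagger)$. This has norm
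at most $C\epsilon^6$, because $\|Y\|\le1/\eta$.

For the variance, let $e_i$ be the $i$th basis vector. We have
$\|G^\dagger e_i\|^2=A_{ii}/\eta\ge1/10$, since $\|H-z\|^2\le10$. Therefore
\begin{equation}
\|\tilde Y^\dagger e_i\|\le\|Q_-^\dagger G^\dagger e_i\|+114\epsilon^6
\le C\|G^\dagger e_i\| .
\end{equation}
Thus $\eta(\tilde Y\tilde Y^\dagger)_{ii}\le CA_{ii}$. The matrix $\tilde Y$ does
not depend on $R$, so Eq.~(\ref{eq:var}) gives the stated variance.

\subsection{Implementation}

We count operations per cell. A cell has $\OO(L^{d-1})$ interface orbitals, so a
product or inversion of interface blocks costs
$\OO(L^{(d-1)\omega})=\OO(L^{d+\gamma})$. The same bound holds for Cholesky
factorization, by recursion on $2\times2$ blocks. Since $S\le L^{d-1}$, it also
covers products in which one of the dimensions is $S$.

\emph{Setup.} Lemma~\ref{lem:nd}(a) gives the blocks of $W$, and from them we
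obtain $U$, $U^{-1}$, and $W^{-1}$. Next consider the columns belonging to cell $B$
in
\begin{equation}
J^\dagger D^\dagger\tilde G(z_0)J\qquad\text{and}\qquad
J^\dagger D^\dagger\tilde G(z_0)DJ .
\end{equation}
Because $D$ is block diagonal, these columns vanish outside $B^+$, and in them
$\tilde G(z_0)$ may be replaced by $(H_{B^+}-z_0)^{-1}$. On $B^+$, the matrices $D$
and $D^\dagger$ are resolvents of the restriction of $H^{\rm c}$. So
Lemma~\ref{lem:nd}(a) gives these columns as well. Multiplication by blocks of
$U^{-1}$ and its adjoint produces $\tilde X_0$ and $\tilde K$. The setup costs
$\OO(L^{d+\gamma})$.

\emph{Iteration.} Form $v_0=\tilde X_0VU^\dagger R$, at cost $\OO(L^{d+\gamma})$.
Starting from $v=0$, repeat $v\leftarrow v_0+\tilde Kv$ a total of $m$ times. The
result is $v=\tilde XVU^\dagger R$. Each step multiplies at most $3^d$ interface
blocks by matrices with $S$ columns. Cutting the factors into $S\times S$ tiles, we
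see that a step costs
\begin{equation}
\OO\big((L^{d-1}/S)^2S^\omega\big)=\OO(L^{2d-2}S^{\omega-2}).
\end{equation}

\emph{Output.} Set $Z_1=U^{-1}R$, $Z_2=-U^{-1}v$, $D_1=DD^\dagger$, and $D_2=D$.
Then $\tilde YR=D_1JZ_1+D_2JZ_2$, and Eq.~(\ref{eq:Ahat}) becomes
\begin{equation}
\frac{\hat A}{\eta}=D_1-D_1JW^{-1}J^\dagger D_1
+\sum_{a,b=1}^2D_aJ\,Z_aZ_b^\dagger\,J^\dagger D_b^\dagger .
\label{eq:output}
\end{equation}
A local element $(i,j)$ with $j\in B$ has $i\in B^+$. Since $D_1$ and $D_2$ are
block diagonal, it depends only on the blocks of $W^{-1}$ and $Z_aZ_b^\dagger$ on
$\Gamma\cap B^+$. We form those blocks. Each term of Eq.~(\ref{eq:output}) contains
at most four resolvents, so Lemma~\ref{lem:nd}(b) and (c) give its local elements.
The output costs $\OO(L^{d+\gamma})$.

Summing over the $\OO(N/L^d)$ cells, with $m=\OO(\lambda\kappa/\eta)$, gives
Eq.~(\ref{eq:probecost}). \qed

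\section{A system that requires high resolution}\label{app:lower}

We prove Proposition~\ref{prop:lower}. Take a ring of orbitals
$n=0,\dots,\ell-1$, and place orbital $n$ at position $\min\{n,\ell-n\}$ along the
first axis. The ring occupies $(\ell+1)/2$ consecutive sites, and all its bonds are
local. Tile a cube whose side is a multiple of $\ell+1$ with uncoupled translates
of this ring. Give half of the rings hopping $+1/2$ and the other half hopping
$-1/2$.

The eigenvalues of a ring are $\pm\cos(2\pi k/\ell)$, with the sign of the hopping,
for $k=0,\dots,\ell-1$. Each plane-wave eigenvector has weight $1/\ell$ on every
orbital of the ring. Let $u$ be the distance from the odd integer $\ell-4k$ to the
nearest multiple of $2\ell$. Then $1\le u\le\ell$ and
\begin{equation}
|\cos(2\pi k/\ell)|=\sin(\pi u/2\ell)\ge u/\ell .
\end{equation}
The integers $\ell-4k$ are distinct modulo $4\ell$, so each $u$ occurs at most four
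times. The spectral weight of an orbital in $[-s,s]$ is therefore at most $4s$, for
every $s\ge0$. Integration by parts gives
\begin{equation}
\rho_i(t)\le\frac1\pi\int_0^\infty4s\,\frac{2ts}{(s^2+t^2)^2}\,\dd s=2 .
\end{equation}

No eigenvalue is zero. If a ring with positive hopping has $n_-$ negative
eigenvalues, then a ring with negative hopping has $\ell-n_-$. The densities
$f(H)_{ii}$ on the two kinds of ring are $n_-/\ell$ and $1-n_-/\ell$. They differ
by at least $1/\ell$, because $\ell$ is odd.

Match the rings of opposite sign in pairs, and pair their corresponding orbitals.
We claim that both approximations take equal values on paired orbitals. For (a), a
closed walk of length less than $\ell$ on the ring has even length, so its weight
does not depend on the sign of the hopping. For (b), we have $2c+1<(\ell+1)/2$, so
the restriction breaks the ring. The component containing $i$ is then a path, on
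which the sign of the hopping is reversed by changing the sign of every other
orbital. This leaves diagonal elements unchanged.

In either case, at least one orbital of each pair has error at least $1/(2\ell)$.
\qed

\end{document}
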